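# Slow Herds and Thompson's Rule: Binary Choice with a Continuum of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the herding externality when individuals choose whether to adopt a project of unknown real value. The prior is log-concave, and signals add symmetric log-concave noise with regular tails. With normal noise, a correct herd almost surely arises, yet the expected loss of individual $n$ is of order $1/\log n$. The same order obtains under a planner who uses transfers and has any fixed discount factor below one.

We then show that coarse actions account for little of this loss. With normal noise, the least total loss of $N$ individuals, over all decision rules, is asymptotically only $2\log\log N$ times the loss with public signals. A version of Thompson's probability matching attains this bound, and explicit transfers decentralize it. For every noise distribution in our class, we find the orders of the equilibrium and optimal losses, and a simple formula linking them.

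> *That so few now dare to be eccentric, marks the chief danger of the time.*
> — John Stuart Mill, *On Liberty*

## 1. INTRODUCTION

In the herding model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), society wastes information for two reasons. An action is a lumpy summary of a private signal, and the person taking it does not care what others learn. How much of the waste is due to each?

Smith and Sørensen (1996), henceforth SS, showed how to separate the two. They recast the sequence of individuals as one experimenter who chooses decision rules, so that selfishness becomes impatience. With two states, they found that a patient experimenter can herd incorrectly too, and so they blamed lumpiness. They set aside a continuum of states as intractable, and could not describe the optimal transfers.

A continuum is the natural setting when the unknown is a quality or a return, and it is the setting of Rothschild's (1974) bandit problem. It also forces society to resolve close calls. We take up this case, with two actions: adopting pays the state $\theta$, and declining pays zero. The prior density $g$ is log-concave. Signals equal $\theta$ plus symmetric log-concave noise, subject to a tail condition given in section 2.

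**Slow Herds.** Let $H(u)$ be the hazard rate of the noise at the point where its upper tail has probability $e^{-u}$. Then $H(\log n)$ measures the strength of the most extreme of $n$ signals. Proposition 1 shows that the equilibrium loss of individual $n$ is of exact order $1/H(\log n)^2$. With normal noise, *a history of $n$ actions is worth only about $\log n$ signals.* The order is unchanged if a planner with a fixed discount factor taxes and subsidizes actions optimally.

**The Price of Lumpiness.** Proposition 2 finds the least total loss of $N$ individuals over all decision rules, or equivalently the planner's loss as he grows patient. With standard normal noise, it is asymptotic to
$$g(0)\log N\,\log\log N .$$
Public signals would give $\frac12 g(0)\log N$, while equilibrium gives order $N/\log N$. So lumpiness costs a factor $2\log\log N$, and selfishness costs a further factor of nearly $N$. In general, the first factor has the order of $\sum_{n\le N}\ell_n^0/n$, where $\ell^0_n$ is the equilibrium loss of individual $n$.

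| Noise | Equilibrium loss of individual $n$ | Least total loss of $N$ individuals |
|---|---|---|
| Logistic or Laplace | $1$ | $(\log N)^2$ |
| $1<\beta<2$ | $(\log n)^{2/\beta-2}$ | $(\log N)^{2/\beta}$ |
| Normal ($\beta=2$) | $1/\log n$ | $\log N\log\log N$ |
| $\beta>2$ | $(\log n)^{2/\beta-2}$ | $\log N$ |

Table 1: **Orders of magnitude.** The last three rows have noise density proportional to $\exp(-|y|^\beta/\beta)$. With public signals, the total loss is of order $\log N$ in every row.

**An Old Remedy.** Thompson (1933) proposed taking each action with the probability that it is best. Suppose that each individual does so, using his private signal in place of a random number. We show that this policy always attains the optimal order, and attains the optimal constant in the two middle rows of Table 1. It does not depend on the horizon, and its transfers have a closed form.

**Earlier Work.** The rates known to us for the classical model assume two states. Hann-Caruthers, Martynov, and Tamuz (2018) show that the public log-likelihood ratio grows like $\sqrt{\log n}$ with normal signals. Rosenberg and Vieille (2019) characterize when the expected number of mistakes is finite. Peres et al. (2020), Arieli et al. (2025), and Brandl, Huang, and Jain (2026) speed up learning through agents who follow their signals, misspecification, and transfers, respectively. Smith, Sørensen, and Tian (2021) characterize and decentralize the two-state optimum.

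With richer state spaces, Arieli and Mueller-Frank (2021), Kartik et al. (2024), and Chen (2026) study whether learning occurs. Kartik et al. leave its speed open. With a normal state and continuous actions, learning is slowed by observation noise in Vives (1993, 1997), and by summary statistics in Larson (2011). Here the history is perfectly observed.

We borrow three ideas: the overturning principle of SS and Smith and Sørensen (2000), the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011), and the change of measure of Lai and Robbins (1985). The order $(\log N)^2$ in Table 1 parallels Lai's (1987) Bayes regret for bandits.

**Overview.** Section 2 gives the model, and section 3 measures the information in one action. Section 4 treats a fixed discount factor, and then the patient limit. The conclusion lists what remains open. The longer proofs are in the appendix.

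## 2. OBSERVATIONAL LEARNING MODEL

**Information.** The state $\theta\in\mathbb R$ has an everywhere positive, log-concave density $g$, with maximum $\bar g$. Individual $n=1,2,\dots$ sees all earlier actions and a private signal $\sigma_n=\theta+\xi_n$. The noises $\xi_n$ are i.i.d. and independent of $\theta$. Their density $f$ is everywhere positive, symmetric, and log-concave, with distribution function $F$.

We use some standard facts (see Bagnoli and Bergstrom, 2005). A log-concave density has exponentially bounded tails, a log-concave distribution function, and a nondecreasing hazard rate. Its location family has monotone likelihood ratios.

**Payoffs.** Individual $n$ adopts ($a_n=1$) or declines ($a_n=0$), and earns $a_n\theta$. Payoffs are not observed. Relative to full information, declining loses $\theta^+=\max(\theta,0)$, and adopting loses $\theta^-=\max(-\theta,0)$. Let $\ell_n$ be his expected loss, and $R_N=\sum_{n\le N}\ell_n$.

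**Rules and Policies.** Following SS, a *rule* maps signals measurably into chances of adopting, and a *policy* assigns a rule to each action history. The *cutoff rule* $t\in[-\infty,\infty]$ adopts exactly when $\sigma>t$. A *cutoff policy* uses only such rules.

The *public belief* $\pi_n$ is the density of $\theta$ given $a_1,\dots,a_{n-1}$. Under a cutoff policy, it is proportional to $g$ times factors $F(t_k-\theta)$ or $F(\theta-t_k)$. It is thus positive and log-concave after every history of positive probability. We write $E_\pi$ for expectation under a belief $\pi$, and $P_\theta,E_\theta$ for probability and expectation given the state.

**The Planner.** By monotone likelihood ratios, the posterior mean
$$\mu(\pi,\sigma)=\frac{\int\theta f(\sigma-\theta)\pi(\theta)\,d\theta}{\int f(\sigma-\theta)\pi(\theta)\,d\theta}$$
is strictly increasing in $\sigma$. So any subsidy to adoption induces a cutoff rule, and the subsidy $-\mu(\pi,t)$ induces the cutoff $t$. Infinite cutoffs are mandates. A planner with these instruments therefore chooses among cutoff policies.

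For $\delta\in[0,1)$, call a cutoff policy *$\delta$-optimal* if, after every history of positive probability, it minimizes the expected $\delta$-discounted sum of losses among cutoff policies. For $\delta=0$, this is the selfish equilibrium. For $\delta>0$, one exists because $\sum_n\delta^{n-1}\ell_n$ is continuous on a countable product of copies of $[-\infty,\infty]$.

**Tails.** Define
$$\Psi(y)=-\log(1-F(y)),\qquad h=\Psi',\qquad H(u)=h(\Psi^{-1}(u)).$$
The function $H$ is positive, continuous, and nondecreasing. Private likelihood ratios between any two states are unbounded exactly when $H$ is unbounded. We assume throughout:

**Regular Tails.** *For some $u_0$, the ratio $H(u)/u$ is nonincreasing on $[u_0,\infty)$.*

This says that eventually $h'/h\le h/\Psi$. It holds for logistic noise. It also holds for $f\propto\exp(-|y|^\beta/\beta)$ with $\beta\ge1$, where $yh'/h\to\beta-1$ and $yh/\Psi\to\beta$. In that family, $H(u)\sim(\beta u)^{1-1/\beta}$.

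Below, $c$ and $C$ denote positive constants that may change from line to line. We write $\asymp$ when a ratio is eventually bounded away from zero and infinity. Regular tails imply
$$H(\lambda u)\le\lambda H(u)\quad(\lambda\ge1,\ u\ge u_0),\qquad H(u)\le Cu\quad(u\ge\log2).\tag{1}$$

If signals were public, the least loss of individual $n$ would be of the standard order $1/n$.¹ With standard normal noise, it is asymptotic to $(2g(0)/n)\int_0^\infty zF(-z)\,dz=g(0)/(2n)$.

¹ The sign of the sample mean attains this order, by a fourth moment bound. No rule does better, since Fisher information is finite: $|f'/f|(y)\le h(|y|)\le C\Psi(|y|)$ almost everywhere.

Log-concavity lets us control a whole belief through a single likelihood ratio.

**Lemma 1 (Log-Concave Beliefs)** *Let $\pi$ be a positive log-concave density, with mass $Q$ on negative states. Let $b>0$ and $\Lambda=\log(\pi(b)/\pi(0))$.*

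*(a) $Q\le e^{-\Lambda}$.*

*(b) If $\Lambda>0$, then $E_\pi\theta^+\ge\frac12\Lambda^2E_\pi\theta^-$.*

*(c) If $Q\le1/2$, then $E_\pi\theta^-\le 8Q\,E_\pi|\theta|/\log(1/Q)$.*

*Proof:* For (a) and (b), we may assume $\lambda=\Lambda/b>0$. By log-concavity, $\pi(\theta)$ is at most $\pi(0)e^{\lambda\theta}$ for $\theta<0$, and at least this on $[0,b]$. So $Q\le\pi(0)/\lambda$ and $1-Q\ge(e^\Lambda-1)\pi(0)/\lambda$, giving (a). Also $E_\pi\theta^-\le\pi(0)/\lambda^2$ and $E_\pi\theta^+\ge\pi(0)b^2/2$, giving (b).

For (c), let $\Pi$ be the distribution function and $M=E_\pi|\theta|$. Then $\Pi(4M)\ge3/4\ge\sqrt Q$. So the concave function $\log\Pi$ has average slope at least $\lambda=\log(1/Q)/(8M)$ on $[0,4M]$. Hence $\Pi(\theta)\le Qe^{\lambda\theta}$ for $\theta<0$, and $E_\pi\theta^-=\int_{-\infty}^0\Pi\le Q/\lambda$. $\square$

## 3. THE INFORMATION IN AN ACTION

View the cutoff $t$ as an experiment whose outcome is the action, with chances $\psi_\theta(0)=F(t-\theta)=1-\psi_\theta(1)$. Call $u=\Psi(|t|)\ge\log2$ its *depth*, so that the rarer action has chance $e^{-u}$ in state $0$. The Fisher information of the experiment in that state is
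$$J(u)=H(u)^2/(e^u-1).$$

Let $\varphi_0(r)=r-1-\log r$, and $\varphi_\alpha(r)=[1-r^\alpha+\alpha(r-1)]/[\alpha(1-\alpha)]$ for $0<\alpha<1$. Define
$$D_\alpha(t;\theta,\theta')=\sum_a\psi_\theta(a)\,\varphi_\alpha\big(\psi_{\theta'}(a)/\psi_\theta(a)\big),$$
with $D_\alpha=0$ for infinite cutoffs. Then $D_0$ is relative entropy, while for $\alpha>0$,
$$\sum_a\psi_\theta(a)\big(\psi_{\theta'}(a)/\psi_\theta(a)\big)^\alpha=1-\alpha(1-\alpha)D_\alpha(t;\theta,\theta').\tag{2}$$

**Lemma 2 (One Action)** *Fix $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$. There is $\eta\in(0,1]$ such that the following hold for every finite cutoff $t$, with depth $u$.*

*(a) If $|\theta|,|\theta'|\le\eta/H(u)$, then $|\log(\psi_\theta(a)/\psi_{\theta'}(a))|\le1$ for both actions, and*
$$\tfrac12(1-\varepsilon)(\theta-\theta')^2J(u)\le D_\alpha(t;\theta,\theta')\le\tfrac12(1+\varepsilon)(\theta-\theta')^2J(u).$$

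*(b) For all $\theta$, we have $D_\alpha(t;\theta,0)\ge\frac12(1-\varepsilon)J(u)\min\{\theta^2,\eta^2/H(u)^2\}$.*

*(c) For all $v$ above a threshold independent of $t$, if $u\ge v$ and $|\theta|,|\theta'|\le\eta/H(v)$, then*
$$\sum_a\psi_\theta(a)\,\big|\log(\psi_\theta(a)/\psi_{\theta'}(a))\big|\le e^{-v/2}.$$

Let $K_n(\theta,\theta')$ be the relative entropy of the law of $(a_1,\dots,a_n)$ in state $\theta$ with respect to its law in state $\theta'$. By the chain rule, it is the sum of the $P_\theta$-expected one-period relative entropies. The inequality of Bretagnolle and Huber (1979) states that, for any event $A$ determined by these actions,
$$P_\theta(A)+P_{\theta'}(A^c)\ge\tfrac12e^{-K_n(\theta,\theta')}.\tag{3}$$

## 4. PATIENCE

### 4.1 A Fixed Discount Factor

After a selfish individual acts, the public belief favors his action. Under a discounting planner, this remains true up to a bounded factor.

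**Lemma 3 (Overturning)** *Under a $\delta$-optimal policy, $a_n=0$ implies almost surely that*
$$E_{\pi_{n+1}}\theta^+\le\rho\,E_{\pi_{n+1}}\theta^-,\qquad\text{where }\rho=(1+\delta)/(1-\delta).\tag{4}$$
*The symmetric inequality holds after $a_n=1$.*

*Proof:* Let $\pi$ be the current belief, $t>-\infty$ the cutoff, and $p(\theta)=F(t-\theta)$. We must show that $\int\theta^+p\pi\le\rho\int\theta^-p\pi$. If $t=\infty$, the planner loses at least $\int\theta^+\pi$. Mandating adoption forever loses $\int\theta^-\pi/(1-\delta)$, and (4) follows.

Now let $t$ be finite. Let $V(\theta)\ge0$ be the discounted loss in state $\theta$ of the continuation policy that follows adoption. That policy is at least as good as mandating adoption forever, so
$$\int V(1-p)\pi\le\frac1{1-\delta}\int\theta^-(1-p)\pi .$$
The odds $p/(1-p)$ decrease in $\theta$. If $k$ is their value at $0$, then
$$\int_{\theta>0}Vp\pi\le k\int V(1-p)\pi\le\frac k{1-\delta}\int\theta^-(1-p)\pi\le\frac1{1-\delta}\int\theta^-p\pi .$$
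Also $V\le\theta^-/(1-\delta)$ on negative states. Hence $\int Vp\pi\le\frac2{1-\delta}\int\theta^-p\pi$.

The planner could mandate adoption today and then use this same continuation policy, losing $\int(\theta^-+\delta V)\pi$. His optimal policy loses at least $\int(\theta^-+\delta V)(1-p)\pi+\int\theta^+p\pi$. Therefore
$$\int\theta^+p\pi\le\int(\theta^-+\delta V)p\pi\le\rho\int\theta^-p\pi.\qquad\square$$

**Proposition 1 (Slow Herds)** *In the model of section 2, fix $\delta\in[0,1)$ and a $\delta$-optimal cutoff policy. Then, with constants depending on $\delta$, $f$, and $g$,*
$$\ell_n\asymp\frac1{H(\log n)^2}\qquad\text{and}\qquad P(\text{individual }n\text{ errs})\asymp\frac1{H(\log n)}.$$
*If $H$ is unbounded, then almost surely all but finitely many individuals choose correctly.*

The lower bound rests on a dilemma. A moderate cutoff cannot separate two nearby states by much in one step, so by Lemma 3 it is used only while they remain hard to tell apart. An extreme cutoff is almost never crossed, and so reveals almost nothing.

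*Proof:* **Step 1: Lower bounds.** Take $\eta$ from Lemma 2 with $\alpha=0$ and $\varepsilon=1/2$. Let $n$ be large, $v=4\log n$, and $b=\eta/H(v)$. Fix $\theta\in(0,b]$, and put $\Lambda_k=\log(\pi_k(\theta)/\pi_k(0))$. Call period $k\le n$ *live* if its cutoff $t_k$ has depth at most $v$.

In a live period, both actions have positive chance, and either moves $\Lambda_k$ by at most $1$, by Lemma 2(a). A decline would leave $\Lambda_{k+1}\le\sqrt{2\rho}$, by (4) and Lemma 1(b). So $\Lambda_k\le\sqrt{2\rho}+1$, and $\Lambda_{k+1}\le\sqrt{2\rho}+2$ whichever action is taken. Considering the last live period, if there is one, we get
$$\Lambda_{n+1}-\Lambda_1\le\sqrt{2\rho}+2+|\Lambda_1|+\sum_{k\le n\text{ not live}}|\Lambda_{k+1}-\Lambda_k| .$$
By Lemma 2(c), the sum has $P_\theta$-expectation at most $1/n$. Also $\Lambda_1=\log(g(\theta)/g(0))$ is bounded. Thus $K_n(\theta,0)=E_\theta[\Lambda_{n+1}-\Lambda_1]\le C$.

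By Lemma 2(a), $D_0(t_k;\theta,-\theta)\le12D_0(t_k;\theta,0)$ in live periods. By Lemma 2(c), $D_0(t_k;\theta,-\theta)\le n^{-2}$ in the others. So $K_n(\theta,-\theta)\le12K_n(\theta,0)+1\le C$, and (3) gives
$$P_\theta(a_n=0)+P_{-\theta}(a_n=1)\ge c\qquad\text{for all }\theta\in(0,b].$$
Integrating, the chance of error is at least $cb$, and $\ell_n\ge cb^2$. By (1), $b\ge\eta/(4H(\log n))$.

**Step 2: Upper bounds.** Let $\bar\ell_n=E\min\{E_{\pi_n}\theta^+,E_{\pi_n}\theta^-\}$ be the loss from the best action given the history alone. It is nonincreasing in $n$. Also $\bar\ell_{n+1}\le\ell_n$, since one can copy $a_n$. Let $\gamma_n\ge0$ be the expected gain, relative to $\bar\ell_n$, from using $\sigma_n$ selfishly.

Fix $y$, and let $u=\Psi(y)$. Consider taking the publicly best action, but reversing an adoption if $\sigma_n\le-y$, and a decline if $\sigma_n>y$. A wrong action is reversed with chance at least $e^{-u}$. A right one is reversed with chance $1-F(y+|\theta|)\le e^{-u-H(u)|\theta|}$, as $\Psi$ is convex. Hence
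$$\gamma_n\ge e^{-u}\big(\bar\ell_n-2\bar g/H(u)^2\big)\qquad\text{for all }u>0.\tag{5}$$

The planner could let $n$ act selfishly and make all successors copy him. So
$$(1-\delta)\sum_{j\ge0}\delta^j\ell_{n+j}\le\bar\ell_n-\gamma_n.\tag{6}$$
This gives $\gamma_n\le(1-\delta)\sum_j\delta^j(\bar\ell_n-\bar\ell_{n+j+1})$. Summing over $n$ and telescoping,
$$\sum_n\gamma_n\le(1-\delta)\sum_j\delta^j(j+1)\bar\ell_1=\bar\ell_1/(1-\delta).$$
Now sum (5) over the first $n$ periods, with $u=\frac12\log n$. By monotonicity and (1),
$$\bar\ell_n\le\frac{2\bar g}{H(\frac12\log n)^2}+\frac{\bar\ell_1}{(1-\delta)\sqrt n}\le\frac C{H(\log n)^2}.$$
By (6), $\ell_n\le\bar\ell_n/(1-\delta)$. The chance of error is at most $2\bar gb+\ell_n/b$ for any $b>0$, and we take $b=1/H(\log n)$.

**Step 3: Herds.** The martingales $E_{\pi_n}\theta^\pm$ converge almost surely to $M^\pm=E[\theta^\pm\mid a_1,a_2,\dots]$. If $H$ is unbounded, then $\bar\ell_n\to0$, so $\min(M^+,M^-)=0$ almost surely. On the event $\theta>0$ we have $M^+>0$ almost surely, and thus $M^-=0$. By (4), only finitely many individuals then decline. Negative states are symmetric. $\square$

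Step 1 uses optimality only through (4). So the lower bounds hold for every cutoff policy that satisfies (4) with some constant $\rho$. To learn faster, a planner must solicit dissent that he will not believe once he sees it.

### 4.2 The Patient Limit

**Probability Matching.** Let $Q_n$ be the mass that $\pi_n$ puts on negative states. The *matching policy* uses the cutoff
$$t_n=F^{-1}(Q_n).$$
Thompson's rule draws a uniform random quantile of the belief, and adopts if it is positive. The matching policy instead uses the quantile at level $F(\sigma_n)$. For illustration, take standard normal noise and a normal belief with mean $m$ and standard deviation $s$. The selfish cutoff is $-m/s^2$, while the matching cutoff is $-m/s$.

Let $R_N^*$ be the infimum of $R_N$ over *all* policies, cutoff or not. Define
$$W(L)=\int_1^{\max(L,1)}\frac{du}{H(u)^2},\qquad G(L)=\int_0^LW(u)\,du .$$
Put $\kappa=1$ if $H$ is unbounded, and otherwise put
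$$\kappa=\sup_{u\ge\log2}\frac{H(u)^2}{(1-e^{-u})H(\infty)^2}\in[1,2].$$

**Proposition 2 (Optimal Learning)** *In the model of section 2:*

*(a) $R_N^*\asymp W(\log N)\log N$, and the matching policy attains this order.*

*(b) If $W(\infty)=\infty$, then*
$$R_N^*\sim(2/\kappa)\,g(0)\,G(\log N).$$
*Cutoff policies attain this asymptotically. The matching policy does so whenever $\kappa=1$, and in particular with unbounded private beliefs.*

*(c) Both statements hold for the discounted loss $\sum_n\delta^{n-1}\ell_n$ as $\delta\uparrow1$, with $N=1/(1-\delta)$.*

For standard normal noise, $H(u)^2\sim2u$. So $G(L)\sim\frac12L\log L$, and $R_N^*\sim g(0)\log N\log\log N$.

The proof is in the appendix, but the formula has a simple reading. In a small state $\theta$, a cutoff of large depth $u$ costs about $|\theta|e^{-u}$, and yields about $\theta^2H(u)^2e^{-u}/2$ units of log-likelihood. Evidence thus has unit price $2/(|\theta|H(u)^2)$. Deeper cutoffs are cheaper but slower, and the $u$th unit should be bought at depth about $u$. Society needs $\log(N\theta^2)$ units, at total cost $2W(\log N\theta^2)/|\theta|$. Integrating over states gives $2g(0)G(\log N)$.

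The two propositions involve the same function $H$, which we can now eliminate.

**Corollary (The Price of Lumpiness)** *In the model of section 2, let $\ell_n^0$ be the selfish equilibrium losses. Then*
$$R_N^*\asymp\log N\sum_{n\le N}\frac{\ell_n^0}n .$$
*So the least loss is within a constant factor of the loss with public signals if and only if $\sum_n\ell_n^0/n<\infty$.*

*Proof:* By Proposition 1 and comparison with an integral, $\sum_{n\le N}\ell_n^0/n\asymp W(\log N)$. Apply Proposition 2(a). $\square$

**Transfers.** The planner decentralizes the matching policy by paying adopters the possibly negative amount
$$\tau_n=-\mu\big(\pi_n,F^{-1}(Q_n)\big).$$
This depends only on the public belief, and requires no value function. As in SS, adding a constant to the transfers for both actions balances the budget in expectation.

## 5. CONCLUSION

In our model, as in SS, a fixed degree of patience does not change whether society learns. It does not even change the eventual rate. But the size of the loss tells a different story. With normal signals, binary actions can convey nearly all the information that matters, and selfish individuals convey a vanishing share of it.

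Several questions remain open. Proposition 1 concerns the planner who uses transfers. We do not know whether an unrestricted experimenter with fixed $\delta>0$ would use cutoffs. We have not found the leading constant in Proposition 1, nor in Proposition 2 when $W(\infty)<\infty$. Larger menus, nonlinear payoffs, and distributions that are not log-concave are not covered.

## A. APPENDIX

### A.1 Proof of Lemma 2

First, $\log h$ is Lipschitz on $[-1,\infty)$. It equals $\log f+\Psi$, and so is Lipschitz on compact sets. Beyond $y_0=\Psi^{-1}(u_0)$, the ratio $h/\Psi$ is nonincreasing. So for $y'>y\ge y_0$,
$$0\le\log\frac{h(y')}{h(y)}\le\log\frac{\Psi(y')}{\Psi(y)}\le(y'-y)\frac{h(y_0)}{\Psi(y_0)} .$$
By symmetry, let $t=-y\le0$. Declining has chance $p=e^{-\Psi(y+\theta)}$ in state $\theta$, and $p'=e^{-\Psi(y+\theta')}$ in state $\theta'$. Take $\eta\le\min\{1,h(0)\}$.

(a) Within distance $\eta/H(u)\le\eta/h(0)$ of $y$, we have $h=H(u)(1+O(\eta))$, uniformly in $y$. So $p=e^{-u}(1+O(\eta))$, and
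$$\zeta\equiv\log(p'/p)=(\theta-\theta')H(u)(1+O(\eta))=O(\eta).$$
The two likelihood ratios are $e^\zeta$ and $1-(e^\zeta-1)p/(1-p)$, and both are $1+O(\eta)$. Since $\varphi_\alpha(1)=\varphi_\alpha'(1)=0$ and $\varphi_\alpha''(1)=1$, Taylor's theorem gives
$$D_\alpha=(1+O(\eta))\frac{\zeta^2p}{2(1-p)}=(1+O(\eta))\frac{(\theta-\theta')^2J(u)}2 .$$
Now choose $\eta$ small.

(b) The divergence $D_\alpha(t;\theta,0)$ is a nonnegative convex function of $p$ that vanishes when $\theta=0$, and $p$ is monotone in $\theta$. So it weakly rises as $\theta$ moves away from $0$ in either direction. Apply (a) at $\theta$ or at $\pm\eta/H(u)$.

(c) For $z\ge\Psi^{-1}(v)$, regular tails give $h(z)/\Psi(z)\le H(v)/v$. Within distance $\eta/H(v)$ below $\Psi^{-1}(v)$, we have $h\le H(v)$ and $\Psi\ge v-\eta$. So $\log\Psi$ changes by at most $\eta/(v-\eta)$ within distance $\eta/H(v)$ of $y$. For large $v$, both $-\log p$ and $-\log p'$ thus lie in $[3u/4,5u/4]$. The sum in (c) is then at most $(u/2+2)e^{-3u/4}\le e^{-v/2}$. $\square$

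### A.2 Proof of Proposition 2

Write $L=\log N$. Constants $C_\varepsilon$ may depend on $\varepsilon$, but not on $N$, $\theta$, or the policy. Since $W$ is nondecreasing, concave on $[1,\infty)$, and zero at $1$, for $L\ge2$ we have
$$\tfrac12(L-1)W(L)\le G(L)\le LW(L),\qquad W(2L)\le3W(L),\qquad W(L)\le CL.\tag{A-1}$$
In particular, $G(L')\sim G(L)$ whenever $L'\sim L$. We prove the upper bounds first.

**Claim A.1 (Matching)** *For each $\varepsilon\in(0,1)$ and all $N$, the matching policy satisfies*
$$R_N\le\frac{2(1+\varepsilon)}{(1-\varepsilon)^2}\,g(0)\,G(L)+C_\varepsilon(1+L).$$

*Proof:* **Step 1: Loss in terms of depth.** Let $u_n$ be the depth of $t_n$, so that $e^{-u_n}=\min\{Q_n,1-Q_n\}$. Put $e_n=e^{-u_n}(1+8/u_n)\le13e^{-u_n}$.

Suppose $Q_n\le1/2$. In every positive state, $n$ declines with chance at most $Q_n$. By Lemma 1(c), his expected loss given the history is at most
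$$Q_nE_{\pi_n}\theta^++E_{\pi_n}\theta^-\le e_nE_{\pi_n}|\theta| .$$
The case $Q_n>1/2$ is symmetric. Since $e_n$ is a function of the history,
$$R_N\le\int|\theta|\,g(\theta)\,E_\theta\Big[\sum_{n\le N}e_n\Big]d\theta.\tag{A-2}$$

**Step 2: Depth keeps up with the evidence.** Fix $\theta\ne0$, and let $\Lambda_n=\log(\pi_n(\theta)/\pi_n(0))$. By Lemma 1(a) or its mirror image, $u_n\ge\Lambda_n$. Take $\eta$ from Lemma 2 with $\alpha=\varepsilon$, and define
$$d_n=\tfrac12(1-\varepsilon)^2e^{-u_n}\min\{\theta^2H(u_n)^2,\eta^2\}\le1,\qquad B_n=\sum_{k<n}d_k .$$
By (2) and Lemma 2(b),
$$E_\theta\big[e^{-\varepsilon(\Lambda_{n+1}-\Lambda_n)}\mid a_1,\dots,a_{n-1}\big]\le1-\varepsilon d_n\le e^{-\varepsilon d_n}.$$
So $\exp\{\varepsilon(B_n-\Lambda_n+\Lambda_1)\}$ is a nonnegative $P_\theta$-supermartingale starting at $1$. By the maximal inequality, it ever exceeds $e^{\varepsilon z}$ with chance at most $e^{-\varepsilon z}$. Thus $Z=\sup_n(B_n-\Lambda_n)^+$ satisfies $E_\theta Z\le|\Lambda_1|+1/\varepsilon$. Along every path,
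$$u_n\ge X_n\equiv B_n-Z .$$

**Step 3: Summing along a path.** Let $|\theta|\ge N^{-1/2}$ and $U=\log(N\min\{\theta^2,1\})\in[0,L]$. The periods with $X_n>U$ contribute at most $13Ne^{-U}\le13(1+\theta^{-2})$ to $\sum_{n\le N}e_n$.

For the other periods, let $\omega(u)=(1+8/u)/H(u)^2$ for $u\ge\log2$, and $\omega(u)=\omega(\log2)$ below that. This function is nonincreasing, so the definition of $d_n$ gives
$$e_n\le\frac{2d_n}{(1-\varepsilon)^2}\Big(\frac{\omega(X_n)}{\theta^2}+\frac{13}{\eta^2}\Big).$$
The intervals $[X_n,X_n+d_n]$ with $X_n\le U$ do not overlap, have length at most $1$, and lie in $[-Z,U+1]$. Over these periods, therefore, $\sum d_n\le Z+L+1$, and
$$\sum d_n\,\omega(X_n)\le\int_{-Z-1}^U\omega\le(1+\varepsilon)W(U)+C_\varepsilon(1+Z).$$
Taking expectations,
$$E_\theta\sum_{n\le N}e_n\le\frac{2(1+\varepsilon)}{(1-\varepsilon)^2}\frac{W(U)}{\theta^2}+C_\varepsilon\big[(1+|\Lambda_1|)(1+\theta^{-2})+L\big].$$

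**Step 4: Integrating over states.** Insert this bound in (A-2). The states $|\theta|<N^{-1/2}$ contribute at most $13\bar g$. The bracketed term contributes $O(1+L)$, because $\Lambda_1=\log(g(\theta)/g(0))$ and $g$ has exponentially bounded tails. Finally, $g(\theta)\le g(0)+C|\theta|$ on $[-1,1]$, and
$$\int_{N^{-1/2}\le|\theta|\le1}W(\log N\theta^2)\frac{d\theta}{|\theta|}=G(L).$$
So the integral of $g(\theta)W(U)/|\theta|$ over $|\theta|\ge N^{-1/2}$ is at most $g(0)G(L)+CL$. $\square$

**Claim A.2 (Bounded Beliefs)** *If $\kappa>1$, a publicly randomized cutoff policy satisfies the bound of Claim A.1 with $G/\kappa$ in place of $G$.*

*Proof:* The supremum defining $\kappa$ is attained at some $u^*$, since the ratio is continuous and tends to $1$. Define $u_n$ by $e^{-u_n}=\min\{Q_n,1-Q_n\}$. If $u_n\le u^*$, use the matching cutoff. Otherwise hold a public lottery. With chance $e^{u^*-u_n}$, use the cutoff of depth $u^*$ with the sign of the matching cutoff. With the remaining chance, use the infinite cutoff of that sign.

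Beliefs stay log-concave, and the rarer action still has chance $e^{-u_n}$ in state $0$. So Step 1 above is unchanged. When $u_n>u^*$, Lemma 2(b) bounds the average of $D_\varepsilon$ over the lottery below by
$$\frac{1-\varepsilon}2e^{-u_n}\frac{\min\{\theta^2H(u^*)^2,\eta^2\}}{1-e^{-u^*}}\ge\frac{1-\varepsilon}2e^{-u_n}\min\{\kappa\theta^2H(u_n)^2,\eta^2\}.$$
Steps 2–4 thus apply with $H(u)^2$ multiplied by $\kappa$ for $u>u^*$. This replaces $W$ by $W/\kappa+O(1)$. $\square$

The loss of a randomized policy is an average of the losses of deterministic ones. So for each horizon or discount factor, some deterministic cutoff policy does at least as well.

We turn to the lower bounds. The next claim says that under any policy, information must be paid for with mistakes.

**Claim A.3 (The Cost of Information)** *Fix $\varepsilon\in(0,1)$. There is $v_0$ such that, for all large $N$, all policies, all $\theta\in(0,L^{-2}]$, and all $n\le N$,*
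$$K_n(\theta,-\varepsilon\theta)\le\frac\kappa2(1+\varepsilon)^6\sum_{k\le n}m_kH(z_k)^2+C_\varepsilon,$$
*where $m_k=\theta^2P_\theta(a_k=0)$ and $z_k=\max\{v_0,\log(k\theta^2)\}$.*

*Proof:* Let $\Delta=(1+\varepsilon)\theta$. Consider any rule, declining with chance $p$ in state $\theta$ and $p'$ in state $-\varepsilon\theta$. If $p\in\{0,1\}$, then $p'=p$ and the rule is uninformative. Otherwise write $p=F(t)$. By monotone likelihood ratios and the Neyman–Pearson lemma,
$$F(t-\Delta)\le p'\le F(t+\Delta).$$
So the rule has relative entropy $D_0(t;0,d)$ for some $|d|\le\Delta$.

Take $\eta$ from Lemma 2 with $\alpha=0$. By (1), $\Delta\le\eta/H(4L)$ for large $N$. Let $u$ be the depth of $t$, so that $e^{-u}\le p$. Lemma 2(a) applies if $u\le4L$, and Lemma 2(c) otherwise. Hence
$$D_0(t;0,d)\le\tfrac12(1+\varepsilon)\Delta^2J(u)+N^{-2}.\tag{A-3}$$

Choose $v_0\ge\max\{2,u_0\}$ so that $H(u)^2/(1-e^{-u})\le(1+\varepsilon)\kappa H(v)^2$ whenever $v\ge v_0$ and $\log2\le u\le v$. If $H$ is bounded, this is possible by the definition of $\kappa$. If not, it is possible because $1-e^{-u}\to1$ and $H(v)\to\infty$. For $u>v$, (1) gives $J(u)\le Cv^2e^{-v}$. Thus for every $v\ge v_0$,
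$$J(u)\le(1+\varepsilon)\kappa H(v)^2p+Cv^2e^{-v}.\tag{A-4}$$

In period $k$, use $v_k=(1+\varepsilon)z_k$, for which $H(v_k)\le(1+\varepsilon)H(z_k)$. The sum $\theta^2\sum_kv_k^2e^{-v_k}$ is at most $C_\varepsilon$, being a lower Riemann sum of a nonincreasing integrable function of $k\theta^2$. Combine (A-3) and (A-4), take expectations, and apply the chain rule. $\square$

**Claim A.4 (Lower Bound)** *For large $N$, we have $R_N^*\ge cL$. If $W(\infty)=\infty$, then*
$$R_N^*\ge(2/\kappa-o(1))\,g(0)\,G(L).$$

*Proof:* Fix any policy. Let $r(\theta)$ be $\theta^2$ times the expected number of mistakes among the first $N$ individuals in state $\theta$. Then
$$R_N=\int g(\theta)r(\theta)\frac{d\theta}{|\theta|}\ge(g(0)-o(1))\,I,\qquad\text{where }I=\int_{|\theta|\le L^{-2}}r(\theta)\frac{d\theta}{|\theta|}.\tag{A-5}$$
Let $N^{-1/2}\le\theta\le L^{-2}$.

For the first assertion, take $\varepsilon=1/2$. For $n\le\theta^{-2}$, Claim A.3 gives $K_n(\theta,-\theta/2)\le C$. Summing (3) over these periods yields $r(\theta)+4r(-\theta/2)\ge c$. Integrating against $d\theta/\theta$ gives $I\ge cL$.

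For the second assertion, fix $\varepsilon\in(0,1)$, and put
$$w=W(L),\qquad s=\sqrt w,\qquad U=\log(N\theta^2),\qquad c_*=\frac2{\kappa(1+\varepsilon)^7}.$$
Note that $w\to\infty$. We show that for all large $N$, uniformly in $\theta$ and the policy,
$$r(\theta)+\frac2w\,r(-\varepsilon\theta)\ge c_*\big(W(U)-W(s)\big).\tag{A-6}$$
The right side is at most $2w$, and is nonpositive if $U\le s$. So we may assume that $U>s$, $r(\theta)\le w^2$, and $r(-\varepsilon\theta)\le w^2$.

For $u\in[s,U]$, let $n=\lfloor e^u/\theta^2\rfloor\le N$. Let $A$ be the event that at least half of the first $n$ individuals adopt. Since $n\theta^2\ge e^u/2$, Markov's inequality gives
$$P_\theta(A^c)\le4w^2e^{-u},\qquad P_{-\varepsilon\theta}(A)\le4w^2e^{-u}/\varepsilon^2 .$$
Relative entropy weakly falls if only $A$ is observed. Therefore
$$K_n(\theta,-\varepsilon\theta)\ge P_\theta(A)\log\frac1{P_{-\varepsilon\theta}(A)}-\log2\ge(1-o(1))u,$$
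uniformly, because $u\ge\sqrt w$. For large $N$ we have $s\ge v_0$, so $k\le n$ exactly when $z_k\le u$. Claim A.3 now gives
$$\sum_{k:\,z_k\le u}m_kH(z_k)^2\ge c_*u\qquad\text{for every }u\in[s,U].\tag{A-7}$$

Let $\nu$ be the measure on $[s,U]$ with $\nu([u,U])=H(u)^{-2}$ for each $u$. It exists since $H$ is continuous and nondecreasing. Integrate (A-7) against $\nu$. On the left, $m_k$ receives weight $H(z_k)^2/H(\max\{z_k,s\})^2\le1$. So the left side is at most $\sum_{k\le N}m_k=r(\theta)$. On the right,
$$\int u\,d\nu=sH(s)^{-2}+\int_s^UH(u)^{-2}du\ge W(U)-W(s).$$
This proves (A-6). The argument did not use the prior, so (A-6) also holds for negative $\theta$, by symmetry.

Integrate (A-6) against $d\theta/|\theta|$ over $N^{-1/2}\le|\theta|\le L^{-2}$:
$$(1+2/w)\,I\ge c_*\big[G(L-4\log L)-LW(s)\big].$$
By (A-1), $G(L-4\log L)\sim G(L)$ and $LW(s)\le CL\sqrt w=o(G(L))$. Apply (A-5), and let $\varepsilon\downarrow0$. $\square$

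Part (a) of the proposition follows from Claims A.1 and A.4 and (A-1). So does part (b), with Claim A.2 when $\kappa>1$, since $L=o(G(L))$ if $W(\infty)=\infty$. Part (c) is our last claim.

**Claim A.5 (Discounting)** *The bounds of Claims A.1, A.2, and A.4 hold for $\sum_n\delta^{n-1}\ell_n$ as $\delta\uparrow1$, with $N=1/(1-\delta)$.*

*Proof:* For the lower bounds, let $M=\lfloor N/\log N\rfloor$. The discounted loss is at least $\delta^MR_M^*$, where $\delta^M\to1$ and $\log M\sim L$.

For the upper bounds, the discounted loss equals $E[R_T]$, where $P(T\ge n)=\delta^{n-1}$ and so $E[T]=N$. The policies in Claims A.1 and A.2 do not depend on the horizon, so their bounds apply for each value of $T$. Let $Y=(\log(T/N))^+$. Since $E[e^Y]\le2$, its first two moments are bounded. Also $\log T\le L+Y$, and
$$G(\log T)\le G(L)+Y\big(W(L)+CY\big).$$
Hence $E[G(\log T)]\le G(L)+O(L)$ and $E[\log T]\le L+O(1)$. $\square$

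## References

ACEMOGLU, D., M. DAHLEH, I. LOBEL, and A. OZDAGLAR (2011): "Bayesian Learning in Social Networks," *Review of Economic Studies*, 78, 1201–1236.

ARIELI, I., Y. BABICHENKO, S. MÜLLER, F. POURBABAEE, and O. TAMUZ (2025): "The Hazards and Benefits of Condescension in Social Learning," arXiv:2301.11237.

ARIELI, I., and M. MUELLER-FRANK (2021): "A General Analysis of Sequential Social Learning," *Mathematics of Operations Research*, 46, 1235–1249.

BAGNOLI, M., and T. BERGSTROM (2005): "Log-Concave Probability and Its Applications," *Economic Theory*, 26, 445–469.

BANERJEE, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

BANERJEE, A. V., and D. FUDENBERG (2004): "Word-of-Mouth Learning," *Games and Economic Behavior*, 46, 1–22.

BIKHCHANDANI, S., D. HIRSHLEIFER, and I. WELCH (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

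BRANDL, F., W. HUANG, and A. JAIN (2026): "On the Inefficiency of Social Learning," arXiv:2602.08812.

BRETAGNOLLE, J., and C. HUBER (1979): "Estimation des densités: risque minimax," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47, 119–137.

CHEN, X. (2026): "Herding with Multiple States," arXiv:2611.13632.

HANN-CARUTHERS, W., V. MARTYNOV, and O. TAMUZ (2018): "The Speed of Sequential Asymptotic Learning," *Journal of Economic Theory*, 173, 383–409.

KARTIK, N., S. LEE, T. LIU, and D. RAPPOPORT (2024): "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, 92; arXiv:2103.02754.

LAI, T. L. (1987): "Adaptive Treatment Allocation and the Multi-Armed Bandit Problem," *Annals of Statistics*, 15, 1091–1114.

LAI, T. L., and H. ROBBINS (1985): "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics*, 6, 4–22.

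LARSON, N. (2011): "Inertia in Social Learning from a Summary Statistic," MPRA Paper 32143.

PERES, Y., M. RÁCZ, A. SLY, and I. STUHL (2020): "How Fragile Are Information Cascades?" arXiv:1711.04024.

ROSENBERG, D., and N. VIEILLE (2019): "On the Efficiency of Social Learning," *Econometrica*, 87, 2141–2168.

ROTHSCHILD, M. (1974): "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 9, 185–202.

SMITH, L., and P. SØRENSEN (1996): "Informational Herding as Experimentation Déjà Vu," MIT Department of Economics Working Paper 96-9.

——— (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–406.

SMITH, L., P. SØRENSEN, and J. TIAN (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.

THOMPSON, W. R. (1933): "On the Likelihood that One Unknown Probability Exceeds Another in View of the Evidence of Two Samples," *Biometrika*, 25, 285–294.

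VIVES, X. (1993): "How Fast Do Rational Agents Learn?" *Review of Economic Studies*, 60, 329–347.

——— (1997): "Learning from Others: A Welfare Analysis," *Games and Economic Behavior*, 20, 177–200.
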